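# Passing Data Symmetries to a Classifier by Deletion Alone: The Optimal Subset under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as *cutstats* improve a noisy dataset by deleting samples, and recent work guides the deletion with a known symmetry of the labels. We ask how much of the benefit of that symmetry deletion can pass to a classifier that does not know it. For $n$ Gaussian samples in dimension $d$, labels determined by symmetric additive statistics, and a downstream $k$-nearest neighbor ($k$-NN) classifier with fixed $k$, we determine the limiting error of the best subset. It falls in two steps. If $\log n\ll d^{1/2}$, no subset beats a constant prediction. If $d^{1/2}\ll\log n\ll d^{3/4}$, the optimal error is exactly the Bayes error given the mean and norm of the input. If $\log n\gg d^{3/4}$, it is zero. An invariant selection rule attains these limits without knowing the labeling function or the noise rate. The complete noiseless dataset, in contrast, does not beat a constant prediction while $\log n\ll d$. For some rotation-invariant labels, every correctly labeled subset also has error bounded away from zero in that range, so the optimal subset must contain mislabeled samples.

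## 1 Introduction

Cheap annotation produces noisy labels, and a common remedy is to train on part of the data. Lang et al. (2022) select this part with *cutstats*, which keeps samples whose labels agree with those of their neighbors. Shubham et al. (2026) compute the neighbors from an invariant representation, using the norm for the orthogonal group and the sorted vector for the permutation group. They evaluate a subset by its fraction of correct labels and by the accuracy of a classifier trained on it. The noiseless dataset serves as their upper benchmark.

In this pipeline the symmetry need only be known to the party who deletes. This raises a question: *how good is the optimal subset for a classifier that does not know the symmetry?* Deletion might only remove noise, or it might also encode the symmetry in the samples that remain.

We answer the question for Gaussian inputs and a downstream $k$-NN classifier on the raw features. Our contributions are the following:

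- We find the limiting error of the optimal subset. It has two thresholds, at $\log n\asymp d^{1/2}$ and $\log n\asymp d^{3/4}$, with no logarithmic gaps. The first suffices for orthogonal symmetry. Permutation symmetry in general requires the second.
- We prove the lower bounds for all subsets simultaneously, even if the selector knows the true labeling function and may relabel samples. They therefore cover *cutstats* with any representation.
- We give a matching selection rule that sees each input only through its sorted coordinates.
- We show that label noise can be necessary. For an explicit rotation-invariant target, the best noisy subset needs $e^{\Theta(\sqrt d)}$ samples, while the best correctly labeled subset needs $e^{\Omega(d)}$.

## 2 Related Work

### 2.1 Subset Selection and Label Noise

Deleting samples for a nearest neighbor classifier goes back to Hart (1968) and Wilson (1972). The cut statistic was used for cleaning by Muhlenbach et al. (2004), and Bahri et al. (2020) analyze $k$-NN filtering. Compression results such as Gottlieb et al. (2014) seek small subsets that fit the observed labels.

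The closest formulation to ours is the *super teaching* of Ma et al. (2018), where a teacher who knows the target trims an i.i.d. sample. They prove that a subset can beat the full sample for a one-dimensional Gaussian mean and a one-dimensional threshold. Kolossov et al. (2024) find such gains for parametric models. We know of no earlier determination of the optimal subset error for nearest neighbors in growing dimension.

### 2.2 Group Invariance and Gaussian Approximation

Bietti et al. (2021), Mei et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain from building a symmetry into a kernel method. Our classifier stays unchanged and receives no augmented samples.

The closest geometric work is De et al. (2023), which approximates convex sets in Gaussian measure by intersections of freely chosen halfspaces. Building on Nazarov (2003), they show that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient for the Euclidean ball. Our first threshold has the same origin. For the $\ell_1$ ball their bounds are $2^{\Omega(\sqrt d)}$ and $2^{O(d^{3/4})}$. Our approximating sets are unions of Voronoi cells whose sites must come from a random sample, and our targets need not be convex. Our matching lower bound at $d^{3/4}$ uses the randomness of the sites, so it does not settle their gap.

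The proofs use soft-maximum smoothing as in Chatterjee (2005) and Chernozhukov et al. (2013), and exponential tilting as in Bahadur and Ranga Rao (1960).

## 3 Methods

### 3.1 Problem Definition

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and write $\gamma=\gamma_1$ and $\gamma(h)=\int h\,d\gamma$. For $h\in L^2(\gamma)$ define the permutation-invariant statistic

$$T_h(x)=\frac1{\sqrt d}\sum_{i=1}^d\big(h(x_i)-\gamma(h)\big).$$

For $X\sim\gamma_d$ and $d\to\infty$, these statistics converge jointly in law to centered Gaussians $W_h$ with $\mathbb E W_hW_g=\mathrm{Cov}_\gamma(h,g)$. The true labeling function is

$$f(x)=\varphi\big(T_{h_1}(x),\dots,T_{h_r}(x)\big).$$

Here $h_1,\dots,h_r$ and the Borel map $\varphi:\mathbb R^r\to\{0,1\}$ do not depend on $d$, and $\varphi$ is almost surely continuous at $(W_{h_1},\dots,W_{h_r})$. Taking $r=1$ and $h_1(t)=t^2$ gives rotation-invariant labels.

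The dataset consists of independent inputs $Z_1,\dots,Z_n\sim\gamma_d$. Each label $f(Z_j)$ is flipped independently with a fixed probability $\eta\in(0,1/2)$, giving $\hat y_j$.

Fix an odd $k$. For a subset $S$ with $|S|\ge k$, let $M_S$ be the Euclidean $k$-NN majority rule trained on $S$. With $X\sim\gamma_d$ independent of the data, put

$$\mathrm{err}(S)=\mathbb P_X\big(M_S(X)\ne f(X)\big),\qquad \mathrm{OPT}=\min_S\mathrm{err}(S).$$

Let $Y=\varphi(W_{h_1},\dots,W_{h_r})$, $p=\mathbb EY$ and $q=\mathbb E[Y\mid W_t,W_{t^2}]$. Define

$$R_0=\min(p,1-p),\qquad R_1=\mathbb E\min(q,1-q).$$

In the Gaussian limit, $R_0$ is the error of the best constant. $R_1$ is the Bayes error given the coordinate mean and the norm.

Throughout, $d\to\infty$, $n=n(d)\to\infty$, and $a\ll b$ means $a/b\to0$.

### 3.2 Methodology

The neighbors of $x$ are the samples $z$ with the largest *score* $\langle x,z\rangle-|z|^2/2$. The following intuition guides the proofs.

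Among $e^s$ Gaussian points, the top scores are about $1/\beta$ apart, where $\beta=\sqrt{s/d}$. By keeping atypical points, a selector can make the top score of a class depend on a chosen statistic $T_g(x)$. This dependence can have size $\beta\sqrt d$ when $g$ is quadratic, but only $\beta^3\sqrt d$ when $g$ is orthogonal to the quadratics. It controls the prediction once it exceeds $1/\beta$. These two comparisons give $s\asymp d^{1/2}$ and $s\asymp d^{3/4}$.

### 3.3 Invariant Filters

A *filter* is specified by $\beta,\sigma>0$, an offset $\Delta$, and a bounded random variable $\xi$. Let $\mu$ have i.i.d. coordinates, each the sum of $\xi/\beta$ and an independent $N(0,\sigma^2)$ variable. Put $\Lambda=d\mu/d\gamma_d$ and

$$L(t)=\log\mathbb Ee^{t\xi}+\tfrac12\sigma^2\beta^2t^2,\qquad A=\frac{d\,\gamma(L'')}{\beta},\qquad B=\frac{d\,\gamma(L''+L'^2)}{\beta^2},$$

$$m=\beta d\,\exp\big(\beta(A+\Delta)-d\gamma(L)\big).$$

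Applied to $n'$ samples with a target label $y$, the filter keeps each $(z,\hat y)$ independently with probability

$$\mathbf 1\{\hat y=y\}\;\mathbf 1\{B\le|z|^2\le B+1\}\;\min\{1,m\Lambda(z)/n'\}.$$

This probability depends on $z$ only through its sorted coordinates. When $\xi=0$, it depends only on $|z|$.

**Proposition 3.1 (Top scores of a filter).** *Suppose that $\beta\to0$ and*

$$\sqrt d\le\beta^2d\ll\log n',\quad \sigma^2=1+O(\beta),\quad \|\xi\|_\infty=O(1),\quad \mathbb E\xi^2=O(\beta^4),\quad \Delta=O(\sqrt d).\tag{1}$$

*With probability tending to one, at least $k$ samples are kept. Each of their $k$ largest scores at $X$ equals*

$$A-B/2+\Delta+\sqrt d\;T_{L/\beta}(X)+O_P(1/\beta).$$

*For fixed $\eta_0>0$, this is uniform over all label distributions with $\mathbb P(\hat y=y\mid z)\ge\eta_0$.*

Algorithm 1 in Appendix A learns a histogram classifier on invariant features. It then uses one filter per histogram cell, tuned so that raw $k$-NN reproduces the histogram.

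### 3.4 Performance of the Optimal Subset

**Theorem 3.2 (Two thresholds).** *In probability,*

$$\mathrm{OPT}\longrightarrow\begin{cases}R_0&\text{(i) if }\log n\ll d^{1/2},\\ R_1&\text{(ii) if }d^{1/2}\ll\log n\ll d^{3/4},\\ 0&\text{(iii) if }\log n\gg d^{3/4}.\end{cases}$$

*The limits are unchanged if the selected samples may be relabeled arbitrarily. Each is attained by a permutation-invariant selection rule that does not depend on $f$ or $\eta$.*

The lower bound in (i) holds for every sequence of labeling functions, symmetric or not. Since $\mathbb E\,\mathrm{OPT}$ is nonincreasing in $n$, applying the theorem along subsequences gives the sample complexity.

**Corollary 3.3.** *The least $n$ with $\mathbb E\,\mathrm{OPT}\le\varepsilon$ is $e^{\Theta(d^{1/2})}$ if $R_1<\varepsilon<R_0$, and $e^{\Theta(d^{3/4})}$ if $0<\varepsilon<R_1$.*

### 3.5 Comparison with the Noiseless Dataset

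Removing exactly the mislabeled samples leaves an i.i.d. noiseless dataset. Such a dataset is far less useful than the optimal subset.

**Proposition 3.4 (Complete noiseless data).** *Let $d\ge4$ and $k<n\le e^d$. For any Borel $f:\mathbb R^d\to\{0,1\}$, the expected error of $k$-NN on $n$ noiseless samples is at least*

$$\min\{\mathbb Ef,1-\mathbb Ef\}-C_k\sqrt{(\log n)/d}.$$

Selecting among the correctly labeled samples does not always close this gap.

**Proposition 3.5 (Mislabeled samples are necessary).** *Let $f(x)=1$ exactly when*

$$T_{t^2}(x)=\frac{|x|^2-d}{\sqrt d}\in\bigcup_{j=0}^k[2j,2j+1].$$

*There is $c_k>0$ such that, if $\log n\ll d$, then with probability tending to one every correctly labeled subset has error at least $c_k$. In contrast, $\mathrm{OPT}\to0$ whenever $\log n\gg\sqrt d$.*

Noise helps because it places both labels at atypical radii, where the filters need them. All proofs are in Appendix C.

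## 4 Examples

**Orthogonal group.** If $f$ is a function of $T_{t^2}$, then $R_1=0$ and only the first threshold appears.

**Permutation group.** Let $f=\mathbf 1\{T_h>0\}$ with $h$ nonconstant. Let $\varrho^2$ be the fraction of the variance of $h$ explained by $t$ and $t^2$. The Gaussian orthant formula gives $R_1=\arccos(\varrho)/\pi$, which is positive unless $h$ is a polynomial of degree at most two.

With Gaussian inputs, this covers the permutation benchmark $h(t)=\sum_{j\le5}\sin(t^j)$ of Shubham et al. For $h(t)=|t|$, the decision boundary is an $\ell_1$ sphere and $\varrho^2=1/(\pi-2)$. The optimal error then falls from $1/2$ to about $0.115$, and then to $0$.

The table gives the order of $\log n$ needed to reach a sufficiently small fixed error.

| Method | Shells of Proposition 3.5 | $\ell_1$ ball |
|---|---|---|
| $k$-NN, complete noiseless data | $\Omega(d)$ | $\Omega(d)$ |
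| $k$-NN, best correctly labeled subset | $\Omega(d)$ | $\Omega(d^{3/4})$ |
| $k$-NN, best noisy subset | $\Theta(d^{1/2})$ | $\Theta(d^{3/4})$ |
| Histogram on invariant features | $O(1)$ | $O(1)$ |

## 5 Conclusion

Deletion passes a definite part of a symmetry's benefit to $k$-NN. It lowers the sample requirement from at least exponential to stretched exponential in $d$, and no selection rule can reach polynomial size. The purity of a subset can be the wrong objective.

These conclusions are asymptotic and assume Gaussian inputs and fixed $k$. The selection rule also uses the input distribution. We have not treated uniform inputs, growing $k$, neural classifiers, or the error within the two critical windows.

## References

- R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
- D. Bahri, H. Jiang and M. Gupta. Deep k-NN for noisy labels. *ICML*, 2020.
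- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148, 2021.
- S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
- A. De, S. Nadimpalli and R. A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.
- L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368, 2014.
- P. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 1968.
- G. Kolossov, A. Montanari and P. Tandon. Towards a statistical theory of data selection under weak supervision. *ICLR*, 2024.
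- H. Lang, A. Vijayaraghavan and D. Sontag. Training subset selection for weak supervision. *NeurIPS*, 2022.
- Y. Ma, R. Nowak, P. Rigollet, X. Zhang and X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. arXiv:2102.13219, 2021.
- F. Muhlenbach, S. Lallich and D. A. Zighed. Identifying and handling mislabelled instances. *J. Intell. Inf. Syst.*, 2004.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- K. Shubham, P. Karjol, Kiran M K and Prathosh AP. Leveraging data symmetries to select an optimal subset of training data under label noise. arXiv:2605.01874, 2026.
- B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269, 2023.
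- D. L. Wilson. Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Syst. Man Cybern.*, 1972.

# Supplementary Material

## A Algorithm

In regime (i), keep any $k$ samples that carry the more frequent noisy label.

In regime (ii), the *dictionary* is $(t,t^2)$. In regime (iii), it is $(t^2,e^t,e^{t/2},e^{t/3},\dots)$.

**Algorithm 1** (resolution $N\ge2$).

1. Let $e_1,e_2,\dots$ be the first $N$ dictionary entries, or both entries in regime (ii). Put $F(x)=(T_{e_l}(x))_l$.
2. Let $\Gamma$ be the grid of vectors with coordinates in $2^{-N}\mathbb Z\cap[-N,N]$. Let $\zeta(x)$ be the grid point nearest to $F(x)$.
3. Using the first half of the data, let $y_\zeta$ be the majority noisy label in the cell $\{x:\zeta(x)=\zeta\}$. Break ties arbitrarily.
4. Take the filters of Lemma C.1 for the functions $g_\zeta=\sum_l\zeta_le_l$ and constants $c_\zeta=-|\zeta|^2/2$.
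5. From the second half, form $|\Gamma|$ disjoint groups of size $n'=\lfloor n/(2|\Gamma|)\rfloor$. Apply filter $\zeta$ to group $\zeta$ with target label $y_\zeta$, and return all kept samples.

## B Notations and Standard Facts

We write $s=\log n$ and also use $\gamma(t)$ for the Gaussian density. Constants $c,C$ never depend on $d$, $n$, the subset or its labels. Besides Gaussian integration by parts, we use the following facts.

- The expected maximum of $J$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\log J}$.
- The $\chi^2_{d-2}$ density is at most $C/\sqrt d$. For fixed $M$ and large $d$, it is at least $c_M/\sqrt d$ within $M\sqrt d$ of $d$.
- (Poincaré) $\mathrm{Var}\,g(X)\le\mathbb E|\nabla g(X)|^2$ for bounded locally Lipschitz $g$.
- (Brascamp–Lieb) A density $e^{-V}$ on an interval with $V''\ge\kappa>0$ has variance at most $1/\kappa$.

For a $[0,1]$-valued predictor $g$, expanding $|f-g|=f+g-2fg$ gives

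$$\mathbb E|f-g|\ge\min\{\mathbb Ef,1-\mathbb Ef\}-2\,\mathrm{Cov}(f,g).\tag{2}$$

## C Theoretical Analysis

### C.1 Top Scores of a Filter

*Proof of Proposition 3.1.* Let $\mu_x(dz)=\exp\big(\beta\langle x,z\rangle-\sum_iL(x_i)\big)\mu(dz)$. To sample from this probability measure, draw independent $\xi_i$ from the law of $\xi$ tilted by $e^{x_i\xi}$. Then set $\bar z_i=\xi_i/\beta+\sigma^2\beta x_i$ and draw $z\sim N(\bar z,\sigma^2I)$.

Take $x=X\sim\gamma_d$. Differentiating $L$ and integrating by parts gives

$$\mathbb E\langle X,\bar z\rangle=A,\qquad \mathbb E|\bar z|^2=B-\sigma^2d.$$

The tilt multiplies the law of $\xi$ by at most $e^{C|x_i|}$. Hence (1) implies

$$\mathbb E[(1+X_1^2)\bar z_1^2]=O(\beta^2),\qquad \mathbb E\bar z_1^4=O(1),\qquad \|L\|_{L^2(\gamma)}+\gamma(L'')=O(\beta^2).$$

In particular $m\le e^{C\beta^2d}$, and both $\langle X,\bar z\rangle$ and $|\bar z|^2$ have variance $O(d)$. Define

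$$t(x)=A+\Delta+\sqrt d\,T_{L/\beta}(x).$$

Then $t(X)=A+O_P(\sqrt d)$. By the choice of $m$,

$$m\,\mu(dz)=\beta d\;e^{-\beta(\langle x,z\rangle-t(x))}\,\mu_x(dz).\tag{3}$$

Given $x$ and $\bar z$, split $z$ into its components along and orthogonal to $x$:

$$\langle x,z\rangle=|x|z_\parallel,\qquad |z|^2=z_\parallel^2+(|\bar z_\perp|+\sigma\nu)^2+\sigma^2\chi^2_{d-2}.\tag{4}$$

Here $z_\parallel\sim N(\bar z_\parallel,\sigma^2)$, $\nu\sim N(0,1)$ and $\chi^2_{d-2}$ are independent. Write $H=\{z:B\le|z|^2\le B+1\}$ for the shell.

*Upper estimate.* Suppose $|x|^2\ge d/2$. By (4), the law of $\langle x,z\rangle$ under $\mu_x$ restricted to $H$ has density at most $C/d$. The expected number of kept samples in a set $E$ is at most $m\mu(E\cap H)$. By (3), the expected number with $\langle x,z\rangle\ge t(x)+a/\beta$ is therefore at most $Ce^{-a}$.

*Lower estimate.* Fix $\varepsilon>0$. By Chebyshev's and Markov's inequalities there is $M$ such that, for large $d$, the query $x$ has the following properties with probability at least $1-\varepsilon$. First, $d/2\le|x|^2\le2d$ and $|t(x)-A|\le M\sqrt d$. Second, with conditional probability at least $1/2$,

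$$|\langle x,\bar z\rangle-A|\le M\sqrt d,\qquad \big||\bar z|^2-(B-\sigma^2d)\big|\le M\sqrt d.$$

Fix such $x$ and $\bar z$. Since $\sqrt d\le\beta^2d$, we have $|\bar z|^2=O(\beta^2d)$. For fixed $a\ge1$ let

$$E_a=\{z:\ -a\le\beta(\langle x,z\rangle-t(x))\le-a+1\}.$$

Constants below may depend on $M$. They do not depend on $a$ once $d$ is large, because $1/\beta\ll\sqrt d$.

The event $E_a$ has probability at least $c/(\beta\sqrt d)$, and on it $z_\parallel-\bar z_\parallel=O(1)$. If also $|\nu|\le1$, the first two terms of $|z|^2$ in (4) sum to

$$|\bar z|^2+O(|\bar z|+1)=B-\sigma^2d+O(\sqrt d).$$

The shell then has conditional probability at least $c/\sqrt d$. Thus $E_a\cap H$ has probability at least $c/(\beta d)$.

Next we account for the minimum in the filter. The density of $N(\bar z,\sigma^2I)$ relative to $\gamma_d$ has squared $L^2(\gamma_d)$ norm

$$\big(1-(\sigma^2-1)^2\big)^{-d/2}\exp\big(|\bar z|^2/(2-\sigma^2)\big)\le e^{C\beta^2d}.$$

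Also $\gamma_d(m\Lambda>n')\le m/n'$. By Cauchy–Schwarz, the event $m\Lambda(z)>n'$ has probability at most $e^{C\beta^2d}/\sqrt{n'}=o(1/d)$.

Average over $\bar z$ and apply (3). The number of kept samples in $E_a$ is binomial with mean at least $c\eta_0e^a$. For large $a$, it is at least $k$ with probability at least $1-\varepsilon$.

Finally, on $H$ the score differs from $\langle x,z\rangle-B/2$ by at most $1/2$. The two estimates prove the claim. ∎

### C.2 Upper Bounds in Theorem 3.2

**Lemma C.1 (Tuning).** *Work in regime (ii) or (iii), with $n'\asymp n$. Fix $g_1,\dots,g_J$ in the span of the dictionary, and real numbers $c_1,\dots,c_J$. There are filters satisfying (1), a function $\Phi$ and a scale $\tau>0$ such that the top $k$ scores of filter $j$ are*

$$\Phi(X)+\tau\big(T_{g_j}(X)+c_j+o_P(1)\big),$$

*with the uniformity of Proposition 3.1.*

*Proof.* Choose $\beta_0\to0$ with $d^{1/2}\ll\beta_0^2d\ll\log n$ in regime (ii), and $d^{3/4}\ll\beta_0^2d\ll\log n$ in regime (iii). All filters will have $\beta\asymp\beta_0$.

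Put $\lambda(t)=\log\mathbb Ee^{t\xi}$ and $\kappa=\gamma(\lambda''+\lambda'^2)$. This is the averaged tilted second moment of $\xi$, so $0\le\gamma(\lambda'')\le\kappa=O(\beta^4)$. Expanding $A$ and $B$ gives

$$\frac{A-B/2}{d}=(\beta-\tfrac12)\sigma^2-\tfrac12\sigma^4\beta^2-\frac{\kappa}{2\beta^2}+(\beta^{-1}-\sigma^2)\gamma(\lambda'').$$

By continuity, we can choose $\sigma^2\in[1/2,3/2]$ so that this equals $\beta_0-1/2$. All filters then share the same $A-B/2$, and

$$(\sigma^2-1)(1-2\beta)=2(\beta-\beta_0)-\sigma^4\beta^2-\kappa/\beta^2+O(\beta^3).\tag{5}$$

In particular $\sigma^2=1+O(\beta)$. Adding one function to all the $g_j$ only changes $\Phi$. We may therefore assume that their coefficients on the dictionary entries in use are all positive.

*Regime (ii).* For $g_j=\theta t+at^2/2$, take $\beta=a\beta_0$ and the constant $\xi=a\theta\beta_0^2$. Then $L/\beta=\beta_0(g_j+o(1))$ in $L^2(\gamma)$. Set $\tau=\beta_0\sqrt d$.

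*Regime (iii).* Write $g_j=\sum_lp_le^{\theta_lt}+at^2/2$. Let $\xi=\theta_l$ with probability $p_l\beta_0^4$ for each $l$, and $\xi=0$ otherwise. Dominated convergence gives

$$\beta_0^{-4}\lambda\to\sum_lp_l(e^{\theta_lt}-1)\ \text{ in }L^2(\gamma),\qquad \beta_0^{-4}\kappa\to P:=\sum_lp_l\theta_l^2e^{\theta_l^2/2}.$$

Take $\beta=\beta_0+(a+1+P)\beta_0^3$. By (5), $\sigma^2=1-(1+P+o(1))\beta_0^2$, so $\sigma^2\beta=\beta_0+(a+o(1))\beta_0^3$. Hence, up to an additive constant,

$$L/\beta=\beta_0t^2/2+\beta_0^3(g_j+o(1))\quad\text{in }L^2(\gamma).$$

The first term is common to all filters. Set $\tau=\beta_0^3\sqrt d$.

In both regimes take $\Delta=\tau c_j$. Then (1) holds and $\tau\beta_0\to\infty$. Since $\|T_g\|_2\le\|g\|_2$, Proposition 3.1 gives the result. ∎

*Proof of the upper bounds.* In regime (i), the rule of Appendix A predicts a constant. Its error tends to $R_0$ by the law of large numbers.

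In the other regimes, first fix $N$. The grid point $\zeta(x)$ maximizes

$$T_{g_\zeta}(x)+c_\zeta=\langle\zeta,F(x)\rangle-|\zeta|^2/2.$$

In the Gaussian limit the maximizer is almost surely unique. By Lemma C.1, with probability tending to one, all $k$ neighbors of $X$ come from filter $\zeta(X)$. In that case $M_S(X)=y_{\zeta(X)}$.

This convergence is uniform over $f$, the target labels and $\eta\ge1/N$. We may thus let $N=N(d)\to\infty$ slowly enough that it persists and $|\Gamma|\ll\sqrt n$. This choice does not depend on $f$ or $\eta$.

For each cell, the empirical mean of $(2\hat y-1)\mathbf 1_{\rm cell}$ estimates $(1-2\eta)\mathbb E[(2f-1)\mathbf 1_{\rm cell}]$ with expected error $O(n^{-1/2})$. So the expected error of the labels $y_\zeta$ exceeds that of the best cell labeling by $O(|\Gamma|/\sqrt n)=o(1)$.

Let $R$ be the Bayes error for predicting $Y$ from the variables $W_e$, with $e$ ranging over the dictionary. In regime (ii), $R=R_1$.

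In regime (iii), the dictionary and the constants span a dense subspace of $L^2(\gamma)$. Indeed, if $g$ is orthogonal to them, the entire function $\theta\mapsto\gamma(ge^{\theta t})$ vanishes at every $1/l$, so $g=0$. Thus $R=0$.

Given $\varepsilon>0$, approximate the Bayes rule by a Lipschitz $[0,1]$-valued function $\psi$ of finitely many $W_e$, with $\mathbb E|\psi-Y|\le R+\varepsilon$. Each fixed coordinate of $\zeta(X)-F(X)$ tends to zero in probability. Hence

$$\limsup\mathbb E|\psi(\zeta(X))-f(X)|\le R+\varepsilon.$$

This is the error of a randomized cell labeling, and the best cell labeling does at least as well. Therefore $\limsup\mathbb E\,\mathrm{err}(S)\le R$. ∎

Together with the lower bounds below, this gives convergence in probability of both $\mathrm{err}(S)$ and $\mathrm{OPT}$.

### C.3 Smoothing the Classifier and the First Threshold

For a set $I$ of $k$ sample indices, put

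$$V_I=\sum_{j\in I}Z_j,\qquad \ell_I(x)=\langle x,V_I\rangle-\tfrac12\sum_{j\in I}|Z_j|^2.$$

The neighbors of $x$ in $S$ form the set $I\subseteq S$ that maximizes $\ell_I(x)$. If $s\ll d$, then $\chi^2$ concentration and a union bound show that, with probability tending to one,

$$|V_I|^2\le2kd,\qquad |V_I-V_{I'}|^2\ge d\quad\text{for all }I\ne I'.\tag{6}$$

Fix $K\ge1$ and set $b=K\sqrt{s/d}$. Take any $S$ with any labels, and let $y_I$ be the majority label of $I$. Define

$$\Psi(x)=\log\sum_{I\subseteq S}e^{b\ell_I(x)},\qquad \pi_x(I)=e^{b\ell_I(x)-\Psi(x)},\qquad G(x)=\sum_I\pi_x(I)y_I.$$

Then

$$\nabla\Psi=b\,\mathbb E_\pi V_I,\qquad\nabla^2\Psi=b^2\,\mathrm{Cov}_\pi(V_I),\qquad\nabla G=b\,\mathrm{Cov}_\pi(y_I,V_I).$$

Expectations of these functions are over $X$, with the sample fixed.

**Lemma C.2.** *Under (6), $\mathbb E|G-M_S|\le\mathbb E[1-\max_I\pi_X(I)]\le4k/K$.*

*Proof.* The first inequality holds because the neighbor set has the largest weight. By (6),

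$$\operatorname{tr}\nabla^2\Psi=\frac{b^2}2\sum_{I,I'}\pi(I)\pi(I')|V_I-V_{I'}|^2\ge\frac{b^2d}2\big(1-\max_I\pi(I)\big).$$

Integration by parts gives

$$\mathbb E\operatorname{tr}\nabla^2\Psi=\mathbb E\langle X,\nabla\Psi\rangle\le b\,\mathbb E\max_I\langle X,V_I\rangle\le2kb\sqrt{sd}.$$

Combining the two bounds proves the claim. ∎

*Proof of the lower bound in (i).* Let $f=\sum_{j\ge0}f_j$ be the decomposition by Hermite degree, and put $U=\sum_{j\ge1}\nabla f_j/j$. Then $\mathbb E|U|^2\le\mathrm{Var}f\le1$ and $\mathrm{Cov}(f,G)=\mathbb E\langle U,\nabla G\rangle$. Consequently

$$|\mathrm{Cov}(f,G)|\le bk\;\mathbb E_X\max_{j\le n}|\langle U(X),Z_j\rangle|.$$

The right side does not depend on $S$ or its labels. Its mean over the sample is at most $bk\sqrt{2\log(2n)}=O(Ks/\sqrt d)$, which tends to zero.

By (2) and Lemma C.2, $\mathrm{OPT}\ge R_0-4k/K-o_P(1)$. Now let $K\to\infty$. ∎

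### C.4 The Second Threshold

Assume regime (ii). Define the truncated coordinates $\bar V_{I,i}=V_{I,i}\mathbf 1\{b|V_{I,i}|\le1\}$.

**Lemma C.3.** *With probability tending to one, for all $I,I',I''$, not necessarily distinct,*

$$\Big|\sum_i\bar V_{I,i}\bar V_{I',i}\bar V_{I'',i}\Big|\le C\sqrt{sd},\qquad\sum_i\bar V_{I,i}^4\le Cd,\qquad\sum_i(V_{I,i}-\bar V_{I,i})^2\le Cs.\tag{7}$$

*Proof.* Each sum has i.i.d. terms. Write $\Xi$ for one term, and $V_*$ for the largest of $|V_{I,i}|,|V_{I',i}|,|V_{I'',i}|$. Then $\mathbb Ee^{V_*^2/(4k)}\le C$.

In the first sum, $\Xi$ is centered by symmetry and $|\Xi|\le\min(V_*^3,V_*^2/b)$. Hence $\mathbb Ee^{\theta\Xi}\le e^{C\theta^2}$ for $|\theta|\le b/(8k)$. Take $\theta=\pm\sqrt{s/d}/(8k)$.

In the second, $\Xi\le\min(V_*^4,V_*^2/b^2)$. Hence $\mathbb Ee^{\theta\Xi}\le e^{C\theta}$ for $\theta=b^2/(8k)$. Note that $b^2d\ge s$.

In the third, $\mathbb Ee^{\Xi/(8k)}\le1+Ce^{-1/(8kb^2)}\le1+1/d$ for large $d$, since $b\le Kd^{-1/8}$.

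Choose the constant in (7) large enough. Chernoff's bound then makes each failure probability $O(e^{-4ks})$, and there are at most $e^{3ks}$ triples. ∎

Let $\mathcal V$ be the linear space of functions $v=w'''/\gamma$ with $w\in C_c^\infty(\mathbb R)$. A function in $L^2(\gamma)$ is orthogonal to $\mathcal V$ exactly when its third distributional derivative vanishes. So $\mathcal V$ is dense in the orthogonal complement of the quadratics.

For $v\in\mathcal V$, put

$$u=-w''/\gamma,\qquad D=\frac1{\sqrt d}\sum_iu(x_i)\,\partial_i.$$

Since $(u\gamma)'=-v\gamma$, every smooth $g$ whose derivatives have polynomial growth satisfies

$$\mathbb E[T_v\,g]=\mathbb E[Dg].\tag{8}$$

The next lemma is the main step. It says that no subset makes the smoothed classifier sensitive to the direction $D$.

**Lemma C.4.** *Under (6) and (7), uniformly over $S$ and its labels,*

$$\mathbb E(DG)^2\le C_{k,K,v}\big(\sqrt{s/d}+s^2/d^{3/2}\big).$$

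*Proof.* **Step 1: reduction to single coordinates.** By Cauchy–Schwarz under $\pi_x$,

$$(DG)^2\le\frac1d\sum_{i,j}u(x_i)u(x_j)\,\partial_{ij}\Psi=D^2\Psi-\frac1d\sum_i(uu')(x_i)\,\partial_i\Psi.$$

By (6), $\sum_i|\partial_i\Psi|\le Cbd$. So (8) gives $\mathbb E(DG)^2\le\mathbb E[T_v\,D\Psi]+Cb$.

Let $T^{(i)}=T_v-v(x_i)/\sqrt d$, which does not depend on $x_i$. The same bound on $\sum_i|\partial_i\Psi|$ gives

$$\mathbb E(DG)^2\le\frac1{\sqrt d}\sum_i\mathbb E\big[T^{(i)}u(X_i)\,\partial_i\Psi\big]+Cb.\tag{9}$$

**Step 2: one coordinate.** Fix all coordinates except $x_i=t$. Put $\omega=bV_{I,i}$, $\bar\omega=b\bar V_{I,i}$ and $\hat\omega=\omega-\bar\omega$. Then $|\bar\omega|\le1$ and $|\hat\omega|\le\hat\omega^2$.

Let $m_1,m_2,m_3$ be the mean, variance and third central moment of $\bar\omega$ under $\pi_x$, and set

$$\rho_i=\mathbb E_\pi[\bar\omega^4+\hat\omega^2].$$

Differentiating a $\pi_x$-expectation in $t$ gives a covariance with $\omega$. Thus

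$$m_1'=\mathrm{Cov}_\pi(\bar\omega,\omega),\qquad m_2'=\mathrm{Cov}_\pi\big((\bar\omega-m_1)^2,\omega\big),$$

$$m_3'=\mathrm{Cov}_\pi\big((\bar\omega-m_1)^3,\omega\big)-3m_2m_1'.$$

Substitute $\omega=\bar\omega+\hat\omega$. Every term containing $\hat\omega$ is $O(\mathbb E_\pi|\hat\omega|)$, and the other terms of $m_3'$ are $O(\mathbb E_\pi\bar\omega^4)$. Hence

$$\partial_i\Psi=m_1+O(\rho_i),\quad m_1'=m_2+O(\rho_i),\quad m_2'=m_3+O(\rho_i),\quad m_3'=O(\rho_i).$$

The functions $w,w',w''$ are bounded in absolute value by $C\gamma$. Two integrations by parts give

$$\int u\,\partial_i\Psi\,d\gamma=-\int w''\,\partial_i\Psi\,dt=-\int w\,m_3\,dt+O\Big(\int\rho_i\,d\gamma\Big).$$

Let $a=\int w\,dt$. The function $w-a\gamma$ has integral zero. By the Gaussian tail bound, its antiderivative vanishing at $\pm\infty$ is $O(\gamma)$. One more integration by parts yields

$$\int u\,\partial_i\Psi\,d\gamma=-a\int m_3\,d\gamma+O\Big(\int\rho_i\,d\gamma\Big).\tag{10}$$

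**Step 3: summation.** Write $m_{3,i}(x)$ for $m_3$ in coordinate $i$. For independent $I,I',I''\sim\pi_x$,

$$m_{3,i}=b^3\,\mathbb E_\pi\big[\bar V_{I,i}^3-3\bar V_{I,i}^2\bar V_{I',i}+2\bar V_{I,i}\bar V_{I',i}\bar V_{I'',i}\big].$$

Also $|m_{3,i}|\le2\mathbb E_\pi\bar\omega^2$. By (6) and (7), for every $x$,

$$\Big|\sum_im_{3,i}\Big|\le Cb^3\sqrt{sd},\qquad\sum_i|m_{3,i}|\le Cb^2d,\qquad\sum_i\rho_i\le C(b^4d+b^2s).$$

Insert (10) into (9). Using $|T^{(i)}-T_v|\le C/\sqrt d$ and $\mathbb E|T_v|\le C$, we obtain

$$\mathbb E(DG)^2\le C\Big(b+b^2+\frac{b^3\sqrt{sd}+b^4d+b^2s}{\sqrt d}\Big).$$

Each term in the numerator is $O(K^4s^2/d)$. ∎

*Proof of the lower bound in (ii).* Let $v_1=t$ and $v_2=(t^2-1)/\sqrt2$. Extend them by $v_3,v_4,\ldots\in\mathcal V$ to an orthonormal basis of the centered functions in $L^2(\gamma)$. Write $T_l=T_{v_l}$ and $W_l=W_{v_l}$. The $W_l$ are independent standard Gaussians, and they determine $Y$. Every moment of $T_l$ is bounded in $d$.

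Let $H_\alpha$ be a product of monic Hermite polynomials with $\alpha_j\ge1$ for some $j\ge3$. Let $\chi$ be the product with $\alpha_j$ lowered by one, so that $H_\alpha(T)=T_j\chi(T)-\partial_j\chi(T)$. Apply (8) with $v=v_j$:

$$\mathbb E[G\,T_j\chi(T)]=\mathbb E[\chi(T)\,DG]+\sum_l\mathbb E[G\,\partial_l\chi(T)\,DT_l].$$

The first term tends to zero by Lemma C.4. Moreover, in $L^2$,

$$DT_l=\frac1d\sum_i(uv_l')(X_i)\to\gamma(uv_l')=\gamma(v_jv_l)=\delta_{jl}.$$

Hence, uniformly over samples satisfying (6) and (7), subsets and labels,

$$\mathbb E[G\,H_\alpha(T)]\to0.\tag{11}$$

Fix $\varepsilon>0$ and a finite Hermite expansion $P$ with $\|Y-P(W)\|_2\le\varepsilon$. Let $P_0$ collect its terms that involve only $W_1,W_2$, including the constant. Conditioning gives $\|q-P_0(W)\|_2\le\varepsilon$. The central limit theorem and uniform integrability give $\limsup\|f-P(T)\|_2\le\varepsilon$.

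By Lemma C.2, (11) and $0\le G\le1$,

$$\begin{aligned}\mathrm{err}(S)+4k/K&\ge\mathbb Ef+\mathbb E[G(1-2f)]\\&\ge\mathbb Ef+\mathbb E[G(1-2P_0(T))]-2\varepsilon-o(1)\\&\ge\mathbb Ef+\mathbb E\min\{0,1-2P_0(T)\}-2\varepsilon-o(1)\\&\ge\mathbb Eq+\mathbb E\min\{0,1-2q\}-4\varepsilon-o(1).\end{aligned}$$

The last line equals $R_1-4\varepsilon-o(1)$. Letting $\varepsilon\to0$ and $K\to\infty$ completes the proof of Theorem 3.2. ∎

### C.5 The Noiseless Dataset and Correctly Labeled Subsets

*Proof of Proposition 3.4.* Let $g(x)$ be the prediction at $x$ averaged over the sample. By (2) and the Poincaré inequality, it suffices to prove

$$|\nabla g(x)|\le C_k\big(1+|x|/\sqrt d\big)\sqrt{s/d}.\tag{12}$$

Let $Q_x(r)=\gamma_d\{z:|z-x|\le r\}$. Listed in random order, the $k$ neighbors have density $\binom nk(1-Q_x(R))^{n-k}$ relative to $\gamma_d^{\otimes k}$, where $R=\max_j|z_j-x|$. This density is Lipschitz in $x$ uniformly in the $z_j$, so we may differentiate under the integral.

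Let $\theta$ be the unit vector from $x$ to the farthest neighbor. For a unit vector $e$, differentiating in $x$ gives

$$\partial_e[Q_x(R)]=-Q_x'(R)\big(\langle\theta,e\rangle-\mathbb E[\langle\theta,e\rangle\mid R]\big).$$

Given $R$, the vector $\theta$ has density proportional to $e^{-R\langle x,\theta\rangle}$ on the sphere. Its component along $x$ has density proportional to $e^{-R|x|t}(1-t^2)^{(d-3)/2}$, and hence variance at most $1/(d-3)$ by Brascamp–Lieb. By symmetry, the orthogonal components are uncorrelated with it and have variance at most $1/(d-1)$. Therefore

$$|\nabla g(x)|\le\frac1{\sqrt{d-3}}\;\mathbb E\,\frac{(n-k)Q_x'(R)}{1-Q_x(R)}.\tag{13}$$

As in Ball (1993), we bound the surface term with the divergence theorem:

$$rQ_x'(r)=\int_{|z-x|\le r}\big(d-|z|^2+\langle x,z\rangle\big)\,d\gamma_d.$$

Under $\gamma_d$, the log moment generating function of the integrand at $\lambda\ge0$ is at most $\lambda^2(d+|x|^2)$. By Jensen's inequality, the integral is at most $2Q\sqrt{(d+|x|^2)\log(1/Q)}$, where $Q=Q_x(r)$. The volume of the ball gives $Q\le(er^2/d)^{d/2}$. Together,

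$$Q_x'(r)\le C\big(1+|x|/\sqrt d\big)\,Q\,\psi(Q),\qquad\psi(a)=a^{-1/d}\sqrt{\log(1/a)}.$$

Now $Q_x(R)$ is distributed as the $k$th smallest of $n$ uniform variables, $U_{(k)}$. Comparing beta densities gives

$$\mathbb E\Big[\frac{(n-k)U_{(k)}}{1-U_{(k)}}\,\psi(U_{(k)})\Big]=k\,\mathbb E\psi(U_{(k+1)})\le k\,n^{1/d}\sqrt s.$$

The last step uses Cauchy–Schwarz, Jensen and $\mathbb E[1/U_{(k+1)}]=n/k$. Since $n^{1/d}\le e$, (13) implies (12). ∎

*Proof of Proposition 3.5.* Here $R_1=0$, so the claim about $\mathrm{OPT}$ follows from Theorem 3.2 and monotonicity in $n$.

Let $S$ be correctly labeled. Call a sample *low*, *central* or *high* according to whether $T_{t^2}(z)$ lies below, in or above $[0,2k+1]$. Low and high samples have label $0$.

Move the query along a ray $r\theta$, with $|\theta|=1$, through the window $T_{t^2}(r\theta)\in[-1,2k+2]$. Almost surely the sample norms are distinct, so distances are tied at only finitely many radii, which we ignore.

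Neighbors are ranked by $\langle\theta,z\rangle-|z|^2/(2r)$. Once a sample outranks one of smaller norm, it does so at all larger $r$. Thus the number of high neighbors is nondecreasing, and the number of low neighbors is nonincreasing. The number of central neighbors therefore changes at most $2k$ times.

Call $\theta$ *stable* if the ordered list of the top $k$ central samples in $S$, or all of them if there are fewer, is constant throughout the window. Along a stable ray, the prediction changes at most $2k$ times.

We show that most rays are stable. Let $r,r_0$ lie in the window, and multiply the scores at $r\theta$ by $r_0/r$. Compared with the scores at $r_0\theta$, the difference between two central samples changes by

$$\tfrac12\,\big||z|^2-|z'|^2\big|\;|1-r_0/r|\le C.$$

So if $\theta$ is unstable, then at every point of its window there is $j\le k$ for which the $j$th and $(j+1)$th central scores differ by at most $C$.

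This difference is the gap between the two best sets of $j$ central samples. Since $s\ll d$, we have $C\le1/b$ for large $d$, and such a gap forces $1-\max\pi\ge1/4$. With probability tending to one, (6) holds for all set sizes $j\le k$. Lemma C.2, applied to the central samples of $S$, then bounds the probability of a small gap at $X$ by $16k^2/K$.

The radius and direction of $X$ are independent, and the window has probability bounded below. Since $K$ is arbitrary, the unstable directions have measure $o(1)$, uniformly in $S$.

Finally, in the variable $T_{t^2}$ the window consists of $2k+3$ unit intervals on which $f$ alternates. A prediction with at most $2k$ changes must be wrong almost everywhere on one of them. Since $T_{t^2}(X)$ converges in law to $N(0,2)$,

$$\mathrm{err}(S)\ge\mathbb P\big(2k+1\le N(0,2)\le2k+2\big)-o(1).$$

Take $c_k$ to be half of this probability. ∎
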